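\documentclass[onecolumn,pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand\cin{c_\textrm{in}}
\newcommand\cout{c_\textrm{out}}

\begin{document}

\title{Absence of a detectability transition for three groups of distinct sizes at large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhang, Moore, and Newman predicted that unequal group sizes remove the detectability transition in networks with at most four groups, and that with five or more a first-order transition survives a limited amount of asymmetry. We study this prediction in their model, the sparse stochastic block model with one edge probability within groups and one between them, when the average degree is a sufficiently large constant. For three groups of any distinct sizes we prove that, at every strength of the community structure, belief propagation reaches the same fixed point from the prior as from the planted labels. A local algorithm therefore approaches the optimal accuracy, and it does so exponentially fast in its radius. On any bounded range of the signal-to-noise ratio the optimal marginal overlap is infinitely differentiable once the degree is large enough. The same holds for four groups of distinct but nearly equal sizes, and for any number of groups whose sizes differ by factors of at least 25. For five or more groups of distinct but nearly equal sizes we prove that two fixed points coexist, and that the accuracy of the local algorithm jumps in the limit of large degree. Four groups of general sizes, and small degrees, remain open.
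\end{abstract}
\maketitle

\section{Introduction}

The stochastic block model is the standard setting in which to ask how much of a network's community structure can be recovered from its edges. When the groups are statistically identical, the answer involves a sharp threshold below which nothing can be recovered. Its position was predicted by Decelle~\textit{et~al.}~\cite{DKMZ} and has been confirmed for two groups~\cite{MNS,Massoulie}, and for three and four groups at large degree~\cite{Sly,MSS}. The underlying problem on trees has recently been settled at every degree for three groups and for four assortative groups~\cite{OAI}.

Groups in real networks are not identical, and Zhang, Moore, and Newman~\cite{ZMN} asked whether the threshold survives when their sizes differ. The degree of a node then says something about its group, and belief propagation can spread this information through the network. On the basis of cavity calculations and simulations they predicted that for four groups or fewer the transition disappears and local information is all one needs. For five or more they predicted that the transition persists at small asymmetry, with two competing fixed points.

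Rigorous results of this kind have mostly concerned two groups. Mossel and Xu~\cite{MX} proved that local belief propagation is optimal for two groups of equal size and different degree, in the limit of large degree. Yu and Polyanskiy~\cite{YP} proved uniqueness of the nontrivial fixed point for two symmetric groups at every degree. For more groups, optimality is known when the signal is sufficiently strong~\cite{CS,GP} or, for equal groups with side information, sufficiently weak~\cite{GP}. These conditions exclude the region where a transition would occur. The difficulty there is that with three or more unequal groups the order parameter is a matrix, even at infinite degree, and its recursion is not concave in general.

In this paper we prove the prediction for three groups of arbitrary distinct sizes, at all degrees above a constant that depends on the sizes. We also show, again at large degree, that for small asymmetry the dividing line falls exactly between four groups and five.

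Our approach is to examine the point at which a jump would have to occur. There the fixed point is marginally stable and the recursion is convex in the marginal direction. For three groups an algebraic inequality shows that such a point needs a large mean squared error. A geometric inequality for Gaussian mixtures shows that no fixed point has an error that large. The constants in the two inequalities match exactly. None of our proofs relies on numerical computation.

In Section~\ref{sec:model} we define the model and state our results. In Section~\ref{sec:transitions} we describe the large-degree limit and give a criterion for the absence of a transition, which we apply in Section~\ref{sec:unequal}. In Section~\ref{sec:finite} we return to finite degree, and in Section~\ref{sec:conclusions} we give our conclusions.

\section{The stochastic block model}
\label{sec:model}

Each of $n$ nodes is placed independently in group $a\in\{1,\dots,q\}$ with probability $\gamma_a>0$. Nodes in groups $a$ and $b$ are joined with probability $c_{ab}/n$, where $c_{ab}=\cin$ if $a=b$ and $c_{ab}=\cout$ otherwise. The parameters are known, and stay fixed as $n\to\infty$. We write
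\begin{equation}
\epsilon=\cin-\cout,\qquad c_a=\cout+\epsilon\gamma_a,\qquad
c=\sum_a\gamma_ac_a,\qquad \lambda=\epsilon^2/c .
\end{equation}
Thus $c$ is the average degree and $\lambda$ is a signal-to-noise ratio. Either sign of $\epsilon$ is allowed. For equal groups the Kesten--Stigum threshold is at $\lambda=q^2$.

Let $\mu^i$ be the exact posterior distribution of the group of node~$i$ given the whole network. The expected overlap and marginal overlap of Ref.~\cite{ZMN} are $\E\max_a\mu^i_a$ and $\E|\mu^i|^2$. The first is the largest expected fraction of nodes that any algorithm can label correctly. We denote their limits as $n\to\infty$ by $Q$ and $Q_\mu$.

\subsection{Local and global information}

The neighborhood of a node converges to a random tree in which a node of group $a$ has a Poisson number of children in group $b$, with mean $c_{ab}\gamma_b$. Let $p^t$ be the posterior of the root given the unlabeled tree to depth~$t$. Let $\tilde p^t$ be the posterior when the labels at depth $t$ are also revealed. These are the results of $t$ steps of belief propagation from the prior and from the planted labels respectively.

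Their laws $\nu_t$ and $\tilde\nu_t$ have mean $\gamma$ and obey the same recursion $\nu\mapsto\B\nu$. The posteriors $\pi$ of the children of a node in group $a$ form a Poisson process with intensity $\ell_a(\pi)\nu(d\pi)$, where $\ell_a(\pi)=\sum_bc_{ab}\pi_b=\cout+\epsilon\pi_a$. If we extend a function $\phi$ on the simplex to be homogeneous of degree one, then
\begin{equation}
\int\phi\,d\B\nu=\sum_{d\ge0}\frac1{d!}\int\phi(L)\,\nu(d\pi^1)\cdots\nu(d\pi^d),
\qquad L_a=\gamma_a\e^{-c_a}\prod_{k=1}^d\ell_a(\pi^k).
\label{eq:bp}
\end{equation}
We measure the difference between the two initializations by
\begin{equation}
\Delta_t=\E|\tilde p^t-p^t|^2=\E|\tilde p^t|^2-\E|p^t|^2 .
\end{equation}

This quantity also controls the finite network. If $\mu^i(t)$ is the output of $t$ steps of belief propagation from the prior, then
\begin{equation}
\limsup_{n\to\infty}\E|\mu^i-\mu^i(t)|^2\le\Delta_t .
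\label{eq:sandwich}
\end{equation}
The argument is standard~\cite{MNS,MX}. Reveal all labels at distance at least $t$ from $i$, and call the resulting posterior $\tilde\mu^i$. The absent edges at an unrevealed node of group $a$ contribute a factor $\e^{-c_a}(1+o(1))$ to its likelihood, so $(\mu^i(t),\tilde\mu^i)$ converges in law to $(p^t,\tilde p^t)$. Since $\mu^i$ is the expectation of $\tilde\mu^i$ given the network, Jensen's inequality gives Eq.~\eqref{eq:sandwich}. Hence if $\Delta_t\to0$ the local algorithm is asymptotically optimal, $Q=\lim_t\E\max_ap^t_a$, and $Q_\mu=\lim_t\E|p^t|^2$.

\subsection{Results}

A local algorithm cannot tell apart two groups of the same size, so we assume that the sizes are pairwise distinct.

\begin{theorem}\label{thm:main}
Suppose that the $\gamma_a$ are distinct and that one of the following holds:
\begin{itemize}
\item[(a)] $q\le3$;
\item[(b)] $q=4$ and $\max_a|\gamma_a-\frac14|<\delta_4$, where $\delta_4>0$ is an absolute constant;
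\item[(c)] $q$ is arbitrary and any two sizes differ by a factor of at least $25$.
\end{itemize}
Then:
\begin{itemize}
\item[(i)] There are $c_0$, $K$, and $\vartheta<1$, depending only on $\gamma$, such that $\Delta_t\le K\vartheta^t$ for all $t$ and all $\cin,\cout\ge0$ with $c\ge c_0$.
\item[(ii)] For every $\Lambda$ there is $c_*=c_*(\gamma,\Lambda)$ such that $Q_\mu$ is an infinitely differentiable function of $(\cin,\cout)$ in the region $c>c_*$, $\lambda<\Lambda$.
\item[(iii)] As $c\to\infty$ with $\lambda$ fixed, $Q$ and $Q_\mu$ converge to real-analytic functions of $\lambda\in(0,\infty)$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:five}
For every $q\ge5$ there are $\delta_q>0$ and a nonempty open interval $I\subset(0,q^2)$ with the following property. If the $\gamma_a$ are distinct and within $\delta_q$ of $1/q$, then $\inf_t\Delta_t>0$ for each $\lambda\in I$ and all sufficiently large~$c$. Moreover the marginal overlap of the local algorithm at large degree, $\lim_{t\to\infty}\lim_{c\to\infty}\E|p^t|^2$, has a jump as a function of~$\lambda$.
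\end{theorem}

\section{Detectability transitions at large degree}
\label{sec:transitions}

\subsection{The Gaussian limit}

At large degree Eq.~\eqref{eq:bp} reduces to a recursion for a matrix, familiar from low-rank matrix estimation~\cite{LKZ,RMV}. Let $\HH\subset\mathbb R^q$ be the space of vectors whose entries sum to zero, and let $\Pi$ be the orthogonal projection onto it. Matrix inequalities refer to symmetric operators on $\HH$, and matrices carry the trace inner product.

Given $S\succeq0$, define points $v_a=S^{1/2}\Pi e_a$, where the $e_a$ are the standard basis vectors. Draw $a$ from $\gamma$ and observe $y=v_a+z$, with $z$ a standard Gaussian vector. The posterior is
\begin{equation}
p_a\propto\gamma_a\exp\bigl(v_a\cdot y-\tfrac12|v_a|^2\bigr).
\label{eq:post}
\end{equation}
We write $\E_S$, or just $\E$, for expectation in this experiment, and set
\begin{equation}
x=\Pi p,\qquad C=\operatorname{diag}(p)-pp^T,\qquad \Phi(S)=\E_S\,xx^T .
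\end{equation}
For a law $\nu$ with mean $\gamma$ let $M(\nu)=\int\Pi\pi\pi^T\Pi\,d\nu$.

\begin{lemma}\label{lem:clt}
For continuous $\phi$, we have $\int\phi\,d\B\nu-\E_{\lambda M(\nu)}\phi(p)\to0$ as $c\to\infty$, uniformly in $\nu$ and in $\lambda\le\Lambda$.
\end{lemma}

\begin{proof}
Put $\eta=\epsilon/c$ and $\xi_a=\pi_a-\sum_b\gamma_b^2$, so that $\ell_a=c(1+\eta\xi_a)$ and $\lambda=c\eta^2$. Up to a term independent of $a$,
\[
\log(L_a/\gamma_a)=\sum_k\log(1+\eta\xi^k_a)-c\eta\int\xi_a\,d\nu .
\]
Let $N=\lambda\int\xi\xi^Td\nu$. Given that the root is in group $b$, these Poisson sums have means $N_{ab}-\frac12N_{aa}+O(\eta)$, covariance $N+O(\eta)$, and higher cumulants $O(\eta)$. In the limit they are the exponents in Eq.~\eqref{eq:post} for points with Gram matrix $N$. These points have the same mutual distances as the $v_a$ for $S=\lambda M(\nu)$, so they give the same law of the posterior. Uniformity follows because $N$ ranges over a bounded set.
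\end{proof}

The fixed points at large degree are therefore the solutions of
\begin{equation}
S=\lambda\Phi(S),\quad\text{or equivalently}\quad
\Bigl|\sum_aw_av_a\Bigr|^2=\lambda\,\E(w\cdot p)^2\ \text{ for all }w\in\HH.
\label{eq:fp}
\end{equation}

We need the first two derivatives of $\Phi$, which are known from the theory of Gaussian channels~\cite{GWSV,RMV}. Let $\kappa$ be the third central moment tensor of $e_a$ under $p$, and define
\begin{equation}
\kappa[A]=\sum\kappa_{ijk}\kappa_{i'j'k'}A_{ii'}A_{jj'}A_{kk'},\qquad
G(A)=\kappa[A]-2\tr(CA)^3 .
\end{equation}
Replacing $S$ by $S+hA$ with $A\succeq0$ amounts to making a further independent observation. As $h$ grows the posterior follows the martingale $dp=C\,dU$, where $U$ is a Brownian motion with covariance $A$. Consequently $dC=\kappa\cdot dU-CAC\,dh$, and It\^o's formula gives
\begin{equation}
D\Phi(S)[A]=\E\,CAC,\qquad \tr\bigl(A\,D^2\Phi(S)[A,A]\bigr)=\E\,G(A).
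\label{eq:derivs}
\end{equation}
In particular $\Phi$ is increasing. For $S\succ0$ and a given group, $\Pi\log p$ is a nondegenerate Gaussian vector whose mean and covariance are affine in $S$. Hence $\E_S\phi$ is analytic in $S\succ0$ for every bounded~$\phi$.

Let $D_{ab}=|v_a-v_b|^2$. A Gaussian integral gives
\begin{equation}
\E\,p_ap_b\le\tfrac12\E\sqrt{p_ap_b}=\tfrac12\sqrt{\gamma_a\gamma_b}\,\e^{-D_{ab}/8}\qquad(a\ne b).
\label{eq:bhat}
\end{equation}
If the $v_a$ are distinct then the functions $p_a(y)$ are linearly independent, so $\Phi(S)\succ0$. When the sizes are distinct every fixed point has $D_{ab}\ge\lambda(\gamma_a-\gamma_b)^2>0$, and is therefore positive definite.

\subsection{Turning points}

The stability of a fixed point is governed by the operator $\T(A)=\lambda\,\E\,CAC$, which is self-adjoint with nonnegative spectrum. Let $\rho$ be its largest eigenvalue. We have
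\begin{equation}
C=\sum_{a<b}p_ap_b(e_a-e_b)(e_a-e_b)^T,
\label{eq:lap}
\end{equation}
so $w^TCw'$ is a nonzero polynomial in $p$ for all nonzero $w,w'\in\HH$. For $S\succ0$ the law of $p$ has full support, and $\T$ thus maps nonzero positive semidefinite matrices to positive definite ones. By the Perron--Frobenius theorem $\rho$ is then simple, with an eigenvector $A\succ0$.

We call a fixed point $S\succ0$ a \emph{turning point} if $\rho=1$ and $\E\,G(A)\ge0$ for this eigenvector. At the trivial fixed point of the symmetric model, the sign of the same coefficient is the usual test for a first-order transition~\cite{Sly,LKZ,RSZ}. Here we apply the test at every fixed point.

\begin{lemma}\label{lem:crit}
If the $\gamma_a$ are distinct, then Eq.~\eqref{eq:fp} has a unique solution for all large $\lambda$. If in addition there is no turning point at any $\lambda$, then the solution is unique for every $\lambda>0$, has $\rho<1$, and is analytic in~$\lambda$.
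\end{lemma}

\begin{proof}
All fixed points lie in the convex set $S\succeq\lambda\Phi(0)$, on which $D_{ab}\ge\lambda(\gamma_a-\gamma_b)^2$. On this set $\|\T\|\le\lambda\E\tr C=\lambda\sum_{a\ne b}\E p_ap_b$, which tends to zero as $\lambda\to\infty$ by Eq.~\eqref{eq:bhat}. This proves the first claim.

Now let $S^0$ be a fixed point at $\lambda_0$, allowing the case $S^0=0$, $\lambda_0=0$. For $\lambda>\lambda_0$ the iterates of $\lambda\Phi$ from $S^0$ increase to a fixed point $S(\lambda)\succ S^0$, which is increasing in $\lambda$. By monotonicity,
\begin{equation}
S'\succeq S^0\ \text{ and }\ \lambda\Phi(S')\preceq S'\quad\Longrightarrow\quad S'\succeq S(\lambda).
\label{eq:least}
\end{equation}

We claim that $\rho<1$ at $S=S(\lambda)$. If $\rho>1$, then $S'=S-hA$ violates Eq.~\eqref{eq:least} for small $h>0$. If $\rho=1$, let $R=\lambda D^2\Phi(S)[A,A]$. Since $S$ is not a turning point, $\tr AR<0$, and there is $k>0$ such that $\frac12R+kA$ is orthogonal to~$A$. Solve $B-\T(B)=\frac12R+kA$ and put $S'=S-hA+h^2B$. Then
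\[
\lambda\Phi(S')=S'-kh^2A+O(h^3),
\]
which again violates Eq.~\eqref{eq:least}.

The left limit of $S(\cdot)$ at $\lambda$ is a fixed point, so it equals $S(\lambda)$ by Eq.~\eqref{eq:least}. On the right, the implicit function theorem supplies nearby fixed points, which bound $S(\cdot)$ from above. So $S(\cdot)$ is continuous, and hence analytic, on $(\lambda_0,\infty)$.

Let $S_-(\lambda)$ be the branch obtained from $S^0=0$, which is the least fixed point. Any other branch agrees with it for large $\lambda$, and hence for all $\lambda>\lambda_0$ by analyticity. Letting $\lambda\downarrow\lambda_0$ gives $S^0\preceq S_-(\lambda_0)$, so $S^0=S_-(\lambda_0)$.
\end{proof}

\section{Networks with unequal groups}
\label{sec:unequal}

We now rule out turning points in the three cases of Theorem~\ref{thm:main}, and then prove Theorem~\ref{thm:five}.

\subsection{Three groups}

We begin with an inequality that holds for any Gaussian mixture whose centers lie between two parallel planes.

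\begin{lemma}\label{lem:slab}
Let $\hat n$ be a unit vector, and let $W=\max_a\hat n\cdot v_a-\min_a\hat n\cdot v_a>0$. Let $F_+$ be a linear combination of the $p_a$ for which $\hat n\cdot v_a$ is maximal, and $F_-$ a linear combination of those for which it is minimal. Then
\begin{equation}
\E(F_+-F_-)^2\ge W^2\,\E F_+F_- .
\end{equation}
\end{lemma}

\begin{proof}
Let $\sigma=W/2$, and translate so that $|\hat n\cdot v_a|\le\sigma$. Condition on the component of $y$ orthogonal to $\hat n$, and put $u=\sigma\,\hat n\cdot y$. The density of $u$ is proportional to $\e^{-u^2/2\sigma^2}Z(u)$, where $Z$ is a positive combination of exponentials with rates in $[-1,1]$. Also $F_\pm=a_\pm\e^{\pm u}/Z(u)$ for real constants $a_\pm$.

Let $\langle\cdot\rangle$ be the average with weight $\e^{-u^2/2\sigma^2}/Z(u)$. The conditional expectation of $(F_+-F_-)^2-W^2F_+F_-$ is a positive multiple of
\[
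a_+^2\langle\e^{2u}\rangle+a_-^2\langle\e^{-2u}\rangle-2a_+a_-(1+2\sigma^2).
\]
It is therefore enough to show that
\begin{equation}
J:=\log\langle\e^{2u}\rangle+\log\langle\e^{-2u}\rangle\ge2\log(1+2\sigma^2).
\label{eq:J}
\end{equation}

The function $b=Z'/Z$ satisfies $|b|\le1$ and $0\le b'\le1-b^2$. Multiply the weight by $\e^{\theta u}$ and let
\[
\beta(\theta)=\Cov_\theta(b,u)=\frac{d}{d\theta}\langle b\rangle_\theta ,
\]
so that $\beta\ge0$ and $\int\beta\,d\theta\le2$. Integration by parts gives $\Cov_\theta(u,f)/\sigma^2+\Cov_\theta(b,f)=\langle f'\rangle_\theta$. Taking $f=u$ and $f=b$, we get
\[
\Var_\theta u=\sigma^2(1-\beta),\qquad \beta/\sigma^2+2\Var_\theta b\le1 .
\]
Since $\Var_\theta b\ge\beta^2/\Var_\theta u$, it follows that $\beta(1+\beta)/(1-\beta)\le\sigma^2$. Thus $\beta\le\beta_*$, where $\beta_*\in(0,1)$ is the value giving equality. The second derivative of $\log\langle\e^{\theta u}\rangle$ is $\Var_\theta u$, so
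\[
J=\sigma^2\int_{-2}^2(2-|\theta|)\bigl(1-\beta(\theta)\bigr)\,d\theta .
\]

If $\beta_*\le\frac12$, then $(1-\beta_*)^2(1+2\sigma^2)=1+\beta_*^2(1-2\beta_*)\ge1$. Hence
\[
J\ge4\sigma^2(1-\beta_*)\ge\frac{4\sigma^2}{\sqrt{1+2\sigma^2}}\ge2\log(1+2\sigma^2).
\]
If $\beta_*>\frac12$, then $\int(2-|\theta|)\beta\,d\theta$ is largest when $\beta=\beta_*$ on $|\theta|\le1/\beta_*$, in which case it equals $4-1/\beta_*$. Hence $J\ge R$, where $R=\sigma^2/\beta_*=(1+\beta_*)/(1-\beta_*)>3$. Finally,
\[
1+2\sigma^2=2R-3+\frac4{R+1}\le2R-2\le\e^{R/2},
\]
which gives Eq.~\eqref{eq:J} in this case too.
\end{proof}

At a fixed point the width of the slab is itself a mean square, by Eq.~\eqref{eq:fp}, and can be made to cancel. The result is a bound that does not involve the group sizes.

\begin{lemma}\label{lem:pair}
For $q=3$, every fixed point $S\succ0$ satisfies $\lambda\,\E p_ap_b\le1$ for all $a\ne b$. Consequently $\lambda\,\E C\preceq3\Pi$.
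\end{lemma}

\begin{proof}
Number the groups so that $\E p_1p_2$ is the largest of the three products, and consider the triangle $v_1v_2v_3$.

If neither of the angles at $v_1$ and $v_2$ is obtuse, apply Lemma~\ref{lem:slab} along $v_1-v_2$, with $F_+=p_1$ and $F_-=p_2$. By Eq.~\eqref{eq:fp}, $W^2=\lambda\E(F_+-F_-)^2$, and so $\lambda\E p_1p_2\le1$.

Otherwise suppose that the angle at $v_2$ is obtuse. The foot of the altitude from $v_1$ is then $(1+\theta)v_2-\theta v_3$ for some $\theta>0$. Apply Lemma~\ref{lem:slab} along this altitude, with $F_+=p_1$ and $F_-=(1+\theta)p_2-\theta p_3$. Again $W^2=\lambda\E(F_+-F_-)^2$, so
\[
1\ge\lambda\bigl[(1+\theta)\E p_1p_2-\theta\,\E p_1p_3\bigr]\ge\lambda\,\E p_1p_2 .
\]
The last claim follows from Eq.~\eqref{eq:lap}, since $\sum_{a<b}(e_a-e_b)(e_a-e_b)^T=3\Pi$.
\end{proof}

The other ingredient is an algebraic bound on the curvature.

\begin{lemma}\label{lem:cubic}
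For $q=3$, every $p$ in the open simplex and every $A\succ0$ satisfy
\begin{equation}
\kappa[A]+4\tr(CA)^3\le2\tr(A^2CAC).
\label{eq:cubic}
\end{equation}
\end{lemma}

\begin{proof}
Write $A=\tau_1w_1w_1^T+\tau_2w_2w_2^T$, with $w_i\in\HH$ and $w_i^TCw_j=\delta_{ij}$. By scaling we may take $\tau_2=1$ and $\tau_1=\tau\le1$. The functions $f_i(a)=(w_i)_a-p\cdot w_i$, together with the constant $1$, form an orthonormal basis for the inner product weighted by $p$. Let $k_j=\sum_ap_af_1(a)^{3-j}f_2(a)^j$. Then
\[
\kappa[A]=\tau^3k_0^2+3\tau^2k_1^2+3\tau k_2^2+k_3^2,\qquad
\tr(CA)^3=\tau^3+1,\qquad \tr(A^2CAC)=\tau^3|w_1|^2+|w_2|^2 .
\]

In this basis, multiplication by $f_1$ has the matrix
\[
\begin{pmatrix}0&1&0\\1&k_0&k_1\\0&k_1&k_2\end{pmatrix},
\]
whose eigenvalues are the three values of $f_1$. Therefore
\[
|w_1|^2=\sum_af_1(a)^2-\tfrac13\Bigl(\sum_af_1(a)\Bigr)^2=2+k_0^2+2k_1^2+k_2^2-\tfrac13(k_0+k_2)^2 ,
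\]
and similarly for $w_2$. With $\alpha=2k_2-k_0$ and $\alpha'=2k_1-k_3$, the right side of Eq.~\eqref{eq:cubic} minus the left is
\[
X=\tau^3\bigl(4k_1^2+\tfrac13\alpha^2\bigr)+4k_2^2+\tfrac13\alpha'^2-3\tau^2k_1^2-3\tau k_2^2 .
\]

The inner product of $f_1^2$ with $f_2^2$ equals the squared norm of $f_1f_2$. This says that $1+k_0k_2+k_1k_3=k_1^2+k_2^2$, or
\[
k_2\alpha+k_1\alpha'=1+k_1^2+k_2^2 .
\]
In particular $P=k_2^2+\tau^3k_1^2$ is positive, and the Cauchy--Schwarz inequality gives $\tau^3\alpha^2+\alpha'^2\ge\tau^3k_1^4/P$. Using $\tau\le1$, we conclude that
\[
X\ge3\tau^3k_1^2+P+\frac{\tau^3k_1^4}{3P}-3\tau^2k_1^2 .
\]
The first three terms have product $(\tau^2k_1^2)^3$, so $X\ge0$ by the inequality of arithmetic and geometric means.
\end{proof}

Now suppose that a fixed point has $\rho=1$, with eigenvector $A$, and let $Y=A^{1/2}CA^{1/2}$. By Lemma~\ref{lem:cubic},
\begin{align}
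G(A)&\le2\tr AY^2-6\tr Y^3\nonumber\\
&=\tfrac23\tr(A^3C)-2\tr(A^2CAC)-\tfrac23\tr\bigl[(A-3Y)Y(A-3Y)\bigr].
\end{align}
Multiply by $\lambda$ and take expectations. The first term is at most $2\tr A^3$ by Lemma~\ref{lem:pair}. The second is exactly $-2\tr A^3$, because $\T(A)=A$. The last trace is positive unless $C=\Pi/3$, an event of probability zero. Hence $\E\,G(A)<0$, and three groups have no turning point.

For $q=2$, Lemma~\ref{lem:slab} gives $\lambda\E p_1p_2\le1$ directly, and so $\rho=4\lambda\E p_1^2p_2^2<1$.

\subsection{Four groups}

Four groups are the borderline case, since $G(\Pi)$ vanishes when $p$ is uniform. Label the groups by the vectors $\chi\in\{\pm1\}^3$ with $\chi_1\chi_2\chi_3=1$. The functions $\chi_i/2$ form an orthonormal basis of $\HH$, in which $m=2x$ is the posterior mean of $\chi$. Put
\[
r=|m|^2,\qquad u=m_1m_2m_3,\qquad f=\sum_{i<j}m_i^2m_j^2 .
\]
The posterior covariance of $\chi$ is $\hat C=4C=I+K_m-mm^T$, where $K_m$ has zero diagonal and $(K_m)_{ij}=m_k$ for distinct $i,j,k$. Its third central moment $\hat\kappa=8\kappa$ has entries $\hat\kappa_{123}=1-r+2u$ and $\hat\kappa_{iij}=-2m_i\hat C_{ij}$. Expanding, we find
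\begin{align}
\tr\hat C&=3-r,\qquad \tr\hat C^2=3-12u+r^2,\nonumber\\
\tr\hat C^3&=3+3r-30u+3r^2-12f+18ru-r^3,\\
|\hat\kappa|^2&=6-8r+24u-2r^2+40f-72ru+4r^3,\nonumber
\end{align}
and in particular
\begin{equation}
64\,G(\Pi)=|\hat\kappa|^2-2\tr\hat C^3=-14r+O(|m|^3).
\label{eq:14}
\end{equation}

\begin{lemma}\label{lem:sup}
For every $p$ we have $|\hat\kappa|^2\le\min(6,\,4\tr\hat C)$.
\end{lemma}

\begin{proof}
The second bound follows from $8z^2-4z^3\le4z$ for $z\ge0$ and the identity
\[
8\tr\hat C^2-4\tr\hat C^3-|\hat\kappa|^2=6-4r-2r^2+8f=128\sum_{a<b<d}p_ap_bp_d(p_a+p_b+p_d).
\]
It implies the first when $r\ge\frac32$. For smaller $r$ we must show that
\[
X=\tfrac12(6-|\hat\kappa|^2)=4r+r^2-2r^3+(36r-12)u-20f
\]
is nonnegative. Note that $0\le f\le r^2/3$.

If $r\le\frac13$, then $u\le(r/3)^{3/2}\le r/9$, and so $X\ge r(\frac83-\frac53r-2r^2)\ge0$.

If $r\ge\frac13$, we bound $u$ from below using $(1-r)^2+8u-4f=256p_1p_2p_3p_4\ge0$, and obtain
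\[
X\ge r(4+r-2r^2)-\tfrac32(3r-1)(1-r)^2+(18r-26)f .
\]
For $r\le\frac{13}9$ this is at least $\frac32-\frac72r+\frac{17}6r^2-\frac12r^3\ge\frac32-\frac72r+\frac{19}9r^2$, a quadratic with negative discriminant. For $\frac{13}9\le r\le\frac32$ it is at least $\frac{13}9-\frac{21}{16}>0$.
\end{proof}

We first treat equal sizes. By symmetry $\Phi(4s\Pi)=\frac14g(s)\Pi$, where $g(s)=\E m_1^2$ for the observation $y=\sqrt s\,\chi+z$. The inequality $g(s)<s$ is proved in Ref.~\cite{MSS}. We need a stronger statement.

\begin{lemma}\label{lem:sym}
For four equal groups, $sg'(s)<g(s)$ for all $s>0$.
\end{lemma}

\begin{proof}
Let $h=1-g=\frac13\E\tr\hat C$ and $k=\frac16\E|\hat\kappa|^2$. By Eq.~\eqref{eq:derivs}, $g'=\frac13\E\tr\hat C^2$ and $g''=2k-\frac23\E\tr\hat C^3$. Thus $g'(0)=1$, and $g''(s)=-14s+o(s)$ by Eq.~\eqref{eq:14}, so the claim holds for small $s$. At a first point of failure we would have $sg'=g$ and $g''\ge0$. Put $\zeta=sh/g$. Then the Cauchy--Schwarz inequality and Lemma~\ref{lem:sup} give
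\begin{equation}
h/\zeta^2=g'^2/h\le\tfrac13\E\tr\hat C^3\le k\le\min(1,2h).
\label{eq:k}
\end{equation}

For each $\chi$, expand $m_1$ in Hermite polynomials of $z$. Let $W_j$ be the squared norm of the part of degree $j$, averaged over $\chi$. Since $\nabla m=\sqrt s\,\hat C$ and $\nabla^2m=s\hat\kappa$,
\[
\sum_jW_j=g,\qquad\sum_jjW_j=sg'=g,\qquad\sum_jj(j-1)W_j=2s^2k .
\]
Also $W_0=g^2$, because $\E[m\mid\chi]=g\chi$, and $W_1\ge(\E\,\partial_1m_1)^2=sh^2$. It follows that $\sum_{j\ge2}(j-1)W_j=g^2$ and $\sum_{j\ge2}(j-1)^2W_j=2s^2k-g^2$. Applying the Cauchy--Schwarz inequality to the terms with $j\ge2$,
\[
gh=\sum_{j\ge1}W_j\ge sh^2+\frac{g^4}{2s^2k-g^2}.
\]
Hence $\zeta<1$, and rearranging gives
\begin{equation}
2k\zeta^2(1-\zeta)\ge h-\zeta h^2 .
\label{eq:zeta}
\end{equation}

If $h\le\frac12$, then $k\le2h$ turns this into $4\zeta^2(1-\zeta)\ge1-\zeta/2$. That is impossible, since
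\[
8\zeta^3-8\zeta^2-\zeta+2=8\zeta\bigl(\zeta-\tfrac34\bigr)^2+\bigl(4\zeta^2-\tfrac{11}2\zeta+2\bigr)>0 .
\]
If $h\ge\frac12$, then $h\le\zeta^2$ by Eq.~\eqref{eq:k}, and we may replace $k$ by $1$ in Eq.~\eqref{eq:zeta}. The right side is concave in $h$, so the inequality must also hold at $h=\frac12$ or at $h=\zeta^2$. We have just excluded the first. The second says that $1+\zeta+\zeta^2\le2$, which is false for $\zeta^2\ge\frac12$.
\end{proof}

It follows that \emph{for four equal groups the only fixed point with $\rho=1$ is $S=0$ at $\lambda=16$}. Indeed $\rho=\lambda/16$ at $S=0$. For a fixed point $S\ne0$, let $4s_1$ and $4s_2$ be its smallest and largest eigenvalues. Monotonicity of $\Phi$ gives $\lambda g(s_2)/s_2\ge16$. Since $g(s)/s$ decreases strictly from $1$, we have $\lambda>16$. If $s_1>0$, then likewise $\lambda g(s_1)/s_1\le16$, so $s_1=s_2$ and $\rho=sg'/g<1$. If $s_1=0$, then two of the points coincide, say $v_1=v_2$, and so $p_1=p_2$. Testing $\T$ on the projection onto $e_1-e_2$ then gives $\rho\ge\lambda\E p_1^2\ge\lambda/16>1$.

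Now suppose, for a contradiction, that there are turning points $(\lambda,S,A)$ along a sequence of sizes tending to $\frac14$. The values of $\lambda$ are bounded. Otherwise $\E\tr C^2\le3/\lambda$ would tend to zero along a subsequence, giving $\Phi(S)\to\Pi/4$ and eventually $D_{ab}\ge\lambda/4$, and Eq.~\eqref{eq:bhat} would force $\rho\to0$. By continuity and the previous paragraph, therefore, $\lambda\to16$ and $S\to0$. Normalize $\tr A=3$, and pass to a subsequence on which $A$ converges.

The limit of $A$ must be the identity. At $m=0$ we have $\hat\kappa(w,\cdot,\cdot)=K_w$, which is traceless and has squared norm $2$ for every unit vector $w$. In an eigenbasis of the limit, with eigenvalues $a_i$,
\[
\sum_{ijk}a_ia_ja_k\hat\kappa_{ijk}^2\le\sum_ia_i^3\sum_{jk}\hat\kappa_{ijk}^2=2\sum_ia_i^3 .
\]
Since $\E\,G(A)\ge0$, equality must hold, which requires $\hat\kappa_{ijk}=0$ unless $a_i=a_j=a_k$. A nonscalar $3\times3$ symmetric matrix has a simple eigenvalue. For its eigenvector $w$ the matrix $K_w$ would then have rank one, which is impossible for a traceless symmetric matrix. So $A=I+o(1)$.

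Let $\bar m=\E m$ and $\bar r=\E r=4\tr S/\lambda>0$. The equation $\T(A)=A$ reads
\[
K_{\bar m}A+AK_{\bar m}=(16/\lambda-1)A+O(\bar r).
\]
Its trace shows that $16/\lambda-1=o(|\bar m|)+O(\bar r)$, and substituting this back gives $|\bar m|=O(\bar r)$. Moreover $|m-\bar m|=O(|S|+|S|^{1/2}|z|)$ by Eq.~\eqref{eq:post}, so $\E|m|^3=o(\bar r)$.

Finally, expand the polynomial $64\,G(A)$ in $m$. Its constant term is at most zero, by the inequality above. By Eq.~\eqref{eq:14} its linear term has coefficients $o(1)$, and its quadratic term is $-(14+o(1))r$. Thus
\[
64\,\E\,G(A)\le o(|\bar m|)-(14+o(1))\bar r<0 ,
\]
a contradiction. There are therefore no turning points when the sizes are within some $\delta_4>0$ of $\frac14$.

\subsection{Groups of widely different sizes}

Suppose that $\gamma_{a+1}\le\gamma_a/25$ for all $a$. At a fixed point let $J_{ab}=\lambda\E p_ap_b$, so that $\sum_bJ_{ab}=\lambda\gamma_a$. We show by induction on $a$ that $J_{ab}\le1.8\cdot5^{a-b}$ for all $b>a$.

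The induction hypothesis gives $\sum_{b<a}J_{ab}\le\frac12$. For $b>a$ we have $J_{ab}\le\lambda\gamma_b\le25^{a-b}\lambda\gamma_a$, and so
\[
D_{ab}\ge J_{aa}-2J_{ab}\ge\bigl(1-\tfrac1{24}-\tfrac2{25}\bigr)\lambda\gamma_a-\tfrac12\ge\tfrac78\lambda\gamma_a-\tfrac12 .
\]
Equation~\eqref{eq:bhat} now gives
\[
J_{ab}\le\tfrac12\,5^{a-b}\lambda\gamma_a\,\e^{1/16-7\lambda\gamma_a/64}\le\tfrac{32}7\e^{-15/16}\,5^{a-b}<1.8\cdot5^{a-b},
\]
as required. The off-diagonal row sums of $J$ are thus at most $0.9$, so $\lambda\E C\preceq1.8\,\Pi$ by Eq.~\eqref{eq:lap}. Since $C\preceq\frac12\Pi$, we have $\tr(CACA)\le\frac12\tr(CA^2)$. Hence $\rho\le0.9$, and again there is no turning point.

\subsection{Five or more groups}

Here we prove Theorem~\ref{thm:five}. The derivative of $\Phi$ is self-adjoint and nonnegative, so $\Phi=2\nabla F$ for an increasing convex function $F$ with $F(0)=0$. Let
\[
\Psi(\lambda,S)=F(S)-\tr S^2/4\lambda .
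\]
For equal groups $\Phi(s\Pi)=\varphi(s)\Pi$, and Eq.~\eqref{eq:derivs} gives the well-known expansion~\cite{Sly,LKZ}
\[
\varphi(s)=\frac s{q^2}+\frac{q-4}{2q^3}s^2+O(s^3).
\]
For $q\ge5$ we can therefore choose a small $s_2$, then $\lambda_1<q^2$ close to $q^2$, and then a small $s_1<s_2$, such that at $\lambda=\lambda_1$
\begin{equation}
\lambda\Phi(s_1\Pi)\prec s_1\Pi,\qquad\lambda\Phi(s_2\Pi)\succ s_2\Pi,\qquad F(s_1\Pi)<\Psi(\lambda,s_2\Pi).
\label{eq:open}
\end{equation}
These strict inequalities persist for $\lambda$ in an interval $I$ around $\lambda_1$ and for sizes within some $\delta_q$ of $1/q$. By Lemma~\ref{lem:clt} and induction on $t$, for large $c$ we have $\lambda M(\nu_t)\preceq s_1\Pi$ and $\lambda M(\tilde\nu_t)\succeq s_2\Pi$ for all $t$. Thus $\Delta_t\ge(q-1)(s_2-s_1)/\lambda$.

For the jump we use an area argument, in the spirit of the Maxwell construction~\cite{MMU}. By Lemma~\ref{lem:clt}, the limit in the theorem is $1/q+\tr S_-(\lambda)/\lambda$, where $S_-$ is the least fixed point. Since $S_-$ is increasing, it suffices to show that it is not continuous. Suppose that it is.

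Convexity of $F$ gives $\Psi(\lambda,S')\ge\Psi(\lambda,S)+|S'-S|^2/4\lambda$ for $S'=\lambda\Phi(S)$. So any maximizer $S_*$ of $\Psi(\lambda,\cdot)$ is a fixed point, and $S_*\succeq S_-$. The maximum is convex in $1/\lambda$, and its derivative in $\lambda$ is $\tr S_*^2/4\lambda^2$ almost everywhere. Since $S_-$ is a continuous monotone curve of stationary points, $\Psi(\lambda,S_-(\lambda))$ has derivative $\tr S_-^2/4\lambda^2$, which is no larger. The difference $\Psi(\lambda,S_*)-\Psi(\lambda,S_-)$ is therefore nondecreasing. But it is positive at $\lambda_1$ by Eq.~\eqref{eq:open}, and zero for large $\lambda$ by Lemma~\ref{lem:crit}. This contradiction proves Theorem~\ref{thm:five}.

\section{Networks of finite degree}
\label{sec:finite}

In each case of Theorem~\ref{thm:main} we now know that Eq.~\eqref{eq:fp} has a unique solution $S(\lambda)$, and that $\rho<1$ there. It remains to carry this over to finite $c$. The sequence $p^t$ is a martingale, $\tilde p^t$ is a reversed martingale, and $p^t$ is a conditional expectation of $\tilde p^t$. Hence $M(\nu_t)$ increases, $M(\tilde\nu_t)$ decreases, and $\int\phi\,d(\tilde\nu_t-\nu_t)\ge0$ for convex~$\phi$. Below, $K$ denotes a constant whose value may change from line to line.

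\subsection{Strong structure}

For large $\lambda$ we use the Bhattacharyya coefficient as a potential, following Refs.~\cite{ACGP,GP}. Let $\phi(\pi)=-\sum_{j<k}\sqrt{\pi_j\pi_k}$ and $\Gamma_t=\int\phi\,d(\tilde\nu_t-\nu_t)$. In a direction $w\in\HH$, with $u_j=w_j/\pi_j$, the second derivative of $\phi$ is
\[
\tfrac14\sum_{j<k}\sqrt{\pi_j\pi_k}\,(u_j-u_k)^2\ge\tfrac14\sum_jw_j^2/\pi_j\ge\tfrac14|w|^2 ,
\]
so $\Delta_t\le8\Gamma_t$. The second derivative of $-\sqrt{\ell_a\ell_b}$ is
\[
\tfrac14(\ell_a\ell_b)^{-3/2}\Bigl[\sum_{j<k}\omega_{jk}(u_j-u_k)\Bigr]^2,\qquad
\omega_{jk}=(c_{aj}c_{bk}-c_{ak}c_{bj})\pi_j\pi_k .
\]

We claim that $\omega_{jk}^2(\ell_a\ell_b)^{-3/2}\le32\lambda\sqrt{\pi_j\pi_k}$. Let $c_+=\max(\cin,\cout)\ge c$. If $|\epsilon|\le c_+/2$, use $\ell_a,\ell_b\ge c_+/2$ and $|\omega_{jk}|\le2|\epsilon|c_+\pi_j\pi_k$. Otherwise use $|\omega_{jk}|\le\min(\ell_a\ell_b,\,c_+^2\pi_j\pi_k)$ and $c_+\le4\lambda$. It follows that $K\lambda\phi+\sqrt{\ell_a\ell_b}$ is convex, with $K$ depending only on $q$.

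By Eq.~\eqref{eq:bp},
\[
\int\sqrt{p_ap_b}\,d\B\nu=\sqrt{\gamma_a\gamma_b}\,\exp\Bigl[-\tfrac12(c_a+c_b)+\int\sqrt{\ell_a\ell_b}\,d\nu\Bigr].
\]
The exponent is at most $-\frac12(\sqrt{c_a}-\sqrt{c_b})^2\le-k\lambda$, where $k>0$ depends only on $\gamma$. Taking the difference between $\nu_t$ and $\tilde\nu_t$ gives $\Gamma_{t+1}\le K\lambda\e^{-k\lambda}\Gamma_t$. This proves part (i) of Theorem~\ref{thm:main} for all $\lambda$ above a constant that depends only on~$\gamma$.

\subsection{Bounded signal-to-noise ratio}

Now let $\lambda\le\Lambda$, so that $\eta=O(c^{-1/2})$. Differentiating Eq.~\eqref{eq:bp} with respect to $\nu$ in a direction $\dot\nu$ gives $\int T_\nu\phi\,d\dot\nu$, where
\begin{equation}
T_\nu\phi(\pi)=c\int(1+\eta\,p\cdot\xi)\,\phi(p')\,d\B\nu(p),\qquad
p'_a=\frac{p_a(1+\eta\xi_a)}{1+\eta\,p\cdot\xi},
\label{eq:T}
\end{equation}
and $\xi=\xi(\pi)$ is as in Lemma~\ref{lem:clt}. The operator $T_\nu$ maps affine functions to affine functions. All our laws have mean $\gamma$, so we may work modulo such functions.

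Let $H_\phi$ be the Hessian of $\phi$ at $\gamma$, and let $|\phi|_j$ be the supremum of the norm of its $j$th derivative on the simplex. The point $p'$ is a smooth function of $\eta\xi$, uniformly in $p$, with derivative $C$ at zero. The chain rule therefore gives
\begin{align}
H_{T_\nu\phi}&=\lambda\int CH_\phi C\,d\B\nu+O\bigl(|\eta||H_\phi|+|\phi|_3\bigr),\label{eq:H}\\
|T_\nu\phi|_j&\le2c(K|\eta|)^j|\phi|_j+K_jc|\eta|^j\sum_{2\le i<j}|\phi|_i\qquad(j\ge3),\label{eq:high}
\end{align}
where $K$ does not depend on $j$.

By Dini's theorem, the iterates of $M\mapsto\Phi(\lambda M)$ from $M(\nu_0)$ and from $M(\tilde\nu_0)$ approach each other uniformly for $\lambda\le\Lambda$. On this range $\rho$ is bounded away from $1$. By Lemma~\ref{lem:clt} and monotonicity in $t$, we can thus find $t_0$ and $\rho_0<1$ with the following property for all large $c$. Whenever $t\ge t_0$ and $\nu$ is a mixture of $\nu_t$ and $\tilde\nu_t$, the map $H\mapsto\lambda\int CHC\,d\B\nu$ has norm at most $\rho_0$. In the seminorm $\|\phi\|=|H_\phi|+c^{1/4}|\phi|_3$, Eqs.~\eqref{eq:H} and~\eqref{eq:high} then give
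\begin{equation}
\|T_\nu\phi\|\le\bigl(\rho_0+O(c^{-1/4})\bigr)\|\phi\|\le\vartheta\|\phi\|
\label{eq:contract}
\end{equation}
for some $\vartheta<1$.

Let $\bar T_t$ be the average of $T_\nu$ along the segment from $\nu_t$ to $\tilde\nu_t$. Then
\[
\int\phi\,d(\tilde\nu_{t+1}-\nu_{t+1})=\int\bar T_t\phi\,d(\tilde\nu_t-\nu_t).
\]
Starting from $\phi=|\pi|^2$, for which $|\phi|_3=0$, and iterating back to $t_0$, we get $\Delta_t\le K\vartheta^{t-t_0}$. This completes the proof of part~(i).

Since the bound is uniform in $c$, we may exchange the limits in $t$ and $c$. Thus $Q\to\E_{S(\lambda)}\max_ap_a$ and $Q_\mu\to1/q+\tr S(\lambda)/\lambda$. Both are analytic by Lemma~\ref{lem:crit}, which proves part~(iii).

For part (ii), take $c$ large enough that $2c(K|\eta|)^j\le\frac12$ for all $j\ge3$. By Eqs.~\eqref{eq:high} and~\eqref{eq:contract} and induction on $j$, the products $T_{\nu_s}\cdots T_{\nu_t}$ with $s\ge t_0$ then decay exponentially in $t-s$ on every space $C^j$, modulo affine functions.

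We claim that each derivative $\partial\nu_t$ with respect to $(\cin,\cout)$ is a bounded functional on some $C^j$, uniformly in $t$ and locally uniformly in the parameters. We use induction on the order $k$ of $\partial$. Differentiate Eq.~\eqref{eq:bp} term by term. The terms in which all $k$ derivatives fall on a single factor $\nu_t$ can be summed, giving
\[
\partial\nu_{t+1}(\phi)=\partial\nu_t(T_{\nu_t}\phi)+R_t(\phi).
\]
Each term of $R_t$ contains at most $k$ differentiated factors $\nu_t$, all of lower order. It therefore involves derivatives of $\phi(L)$ of some bounded order $j$. These are at most $K^{d+1}\|\phi\|_{C^j}$, because the $\ell_a$ are bounded away from zero. The series over $d$ thus converges, and $R_t$ is bounded on $C^j$ uniformly in $t$. It also vanishes on affine functions. Iterating the recursion and using the exponential decay proves the claim.

Hence the derivatives of every order of $\E|p^t|^2$ are locally bounded uniformly in $t$, and the limit $Q_\mu$ is infinitely differentiable. This completes the proof of Theorem~\ref{thm:main}.

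\section{Conclusions}
\label{sec:conclusions}

We have shown that in the model of Ref.~\cite{ZMN}, with three groups of distinct sizes and large enough average degree, global information gives no advantage over local information at any strength of the community structure. For distinct but nearly equal sizes the same is true of four groups. With five or more such groups, belief propagation has competing fixed points and its large-degree accuracy jumps, although this behavior disappears when the sizes are far enough apart.

Two parts of the prediction remain unproved. The first is the case of four groups at intermediate asymmetry, where our constant $\delta_4$ comes from a compactness argument and is not explicit. By Lemma~\ref{lem:crit} and Section~\ref{sec:finite}, it would be enough to exclude turning points of Eq.~\eqref{eq:fp}, which is a finite-dimensional problem. The second is the case of small degree. Our bound on the degree depends on the sizes, and we have not shown it to be uniform as two sizes approach each other. For four disassortative groups some such bound is to be expected, since the Kesten--Stigum threshold is not sharp there at small degree~\cite{MSS}. For three groups we expect that none is needed.

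\end{document}
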